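# Optimal numbers of initial values for inferring monotone qualitative networks

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Akutsu, Miyano and Kuhara proposed inferring activation and inhibition from the signs of time derivatives, an approach that also applies to monotone nonlinear kinetics. They bounded the required number of sets of initial values only for linear networks of indegree one, and expected nearly uniform initial values to serve as well as uniform ones.

**Results:** We consider noiseless systems of $n$ genes in which the sign of each derivative depends monotonically on at most $K$ genes, each with influence at least $\varepsilon$. Sets of initial values are drawn independently from an unknown joint density within a factor $1\pm\eta$ of uniform, where $\eta\le 1/2$. For fixed $K\ge3$, large $n$ and small $\varepsilon$, the worst-case number of sets necessary and sufficient for identification is
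$$\Theta\left(\frac{\log n}{\varepsilon}+\Big(\frac{\log n}{\varepsilon^2}\Big)^{1-1/K}+\sqrt{\frac{\eta^{K-2}\log n}{\varepsilon^K}}\right).$$
For $K\le2$ only the first term is present. Thus, for $K\ge3$, any fixed $\eta>0$ raises the exponent of $1/\varepsilon$ from $2-2/K$ to $K/2$. The upper bounds use only the signs at time zero. The lower bounds hold even if the entire time series are observed exactly.

## Introduction

Akutsu *et al.* (2000) introduced qualitative networks, whose edges record activation or inhibition but no kinetic parameters. Their algorithms discard the regulations that contradict the observed signs of derivatives. They proved that $O(\log n)$ random sets of initial values suffice for equations $dX_i/dt=a_iX_{j_i}$, and suggested that nearly uniform initial values would behave similarly. They also observed that their algorithm QNET-2 applies to any monotone function of one input, but left its data requirement open.

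Several later methods refute hypotheses about monotone regulation with many inputs (Porreca *et al.*, 2010; Cooper *et al.*, 2011). Harrington *et al.* (2022) proved that such a method eventually finds the correct network from uniform samples with real-valued outputs. The closest quantitative result that we know is by Gamarnik and Gaudio (2019). In our notation, they recover the inputs of an increasing function from $O(\varepsilon^{-2}\log n)$ uniform samples, and they also allow noise. Comminges and Dalalyan (2012) studied optimal variable selection for smooth regression with Gaussian noise.

In this paper, we determine up to constant factors how many sets of initial values are needed for noiseless monotone networks of fixed indegree. For uniform initial values, the answer is smaller than $\varepsilon^{-2}\log n$. For indegree at least three, it cannot be reached by discarding inconsistent hypotheses. For nearly uniform initial values, discarding is optimal, and the exponent of $1/\varepsilon$ grows linearly with the indegree.

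Several ingredients come from other fields. Sign tests on matched pairs are classical (McNemar, 1947). Rates of the type $\varepsilon^{-(2-2/K)}$ occur in estimating the volume below a boundary (Korostelev and Tsybakov, 1993; Reiß and Selk, 2017). Placing independent random rules in incomparable regions is standard in monotonicity testing (see Black, 2024). Perturbing a density together with a function, so that single observations are uninformative, follows Robins *et al.* (2009). Our main additional step is an information bound for randomly slanted thresholds, which makes the lower bounds tight in $n$, $\varepsilon$ and $\eta$ simultaneously.

We first define the model and state the main result. We then describe two algorithms and the networks used for the lower bounds, and close with limitations. The proofs are in the Appendix.

## Monotone qualitative networks

### The model and its identification

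Consider a system with locally Lipschitz right-hand sides,
$$\frac{dX_i}{dt}=F_i(X_1,\dots,X_n),\qquad i=1,\dots,n,$$
scaled so that initial values lie in $[0,1]^n$. The *sign rule* of node $v_i$ is the function $f_i$ on $[0,1]^n$ that equals 1 where $F_i>0$ and 0 elsewhere.

Let $x$ be uniform on $[0,1]^n$, and obtain $x'$ by redrawing its $j$th coordinate. The *influence* of $v_j$ on $v_i$ is
$$w_{ij}=\mathrm{Prob}(f_i(x)\ne f_i(x')).$$

Let $0<\varepsilon\le1/2$. We call the system a *$(K,\varepsilon)$-system* if each $f_i$ is a function of a set $P_i$ of at most $K$ variables, is monotone in each of them, and has $w_{ij}\ge\varepsilon$ for all $j\in P_i$. Its *qualitative network* has, for each $j\in P_i$, an edge $v_j\to v_i$ if $f_i$ is nondecreasing in $x_j$, and an edge $v_j\dashv v_i$ if it is nonincreasing. We put $s_{ij}=1$ and $s_{ij}=-1$, respectively, and $s_{ij}=0$ for $j\notin P_i$.

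The sign rule is monotone whenever $F_i$ is monotone in each variable. It is also monotone for an S-system, where it is a linear inequality in the logarithms of the concentrations.

A probability density $p$ on $[0,1]^n$ is *$\eta$-uniform* if $|p-1|\le\eta$, where $0\le\eta\le1/2$. We draw $m$ sets of initial values, called *samples*, independently from $p$. An algorithm knows $n,K,\varepsilon,\eta$, but not $p$. It receives one of two kinds of data.

- *Sign data* consist of $x,f_1(x),\dots,f_n(x)$ for each sample $x$.
- *Complete data* consist of the exact solution starting at each sample.

Complete data determine sign data. The algorithm *identifies* the network if it outputs exactly its edges and their signs.

### The number of sets of initial values

Logarithms are natural, and $L=\log n$. Define
$$M_1=\frac L\varepsilon,\qquad M_2=\Big(\frac L{\varepsilon^2}\Big)^{1-1/K},\qquad M_3=\sqrt{\frac{\eta^{K-2}L}{\varepsilon^K}},\qquad M=M_1+M_2+M_3 .$$
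Implied constants, and the positive constants $c,C$, depend only on $K$ and on the confidence exponent $\alpha$ where it appears.

**THEOREM 1.** *For each $K$ there are $n_0$ and $\varepsilon_0>0$ such that the following holds for $n\ge n_0$, $\varepsilon\le\varepsilon_0$ and $0\le\eta\le1/2$. Let $m^*$ be the least number of samples with which some algorithm identifies the network with probability at least $2/3$, for every $(K,\varepsilon)$-system and every $\eta$-uniform density. For both sign data and complete data, $m^*=\Theta(M_1)$ if $K\le2$, and $m^*=\Theta(M)$ if $K\ge3$.*

For fixed $\varepsilon$ this is $\Theta(\log n)$, as in the theorem of Akutsu *et al.* The terms $M_2$ and $M_3$ matter for weak edges, namely when $\varepsilon^{K-2}\log n<1$. In that range, non-uniformity starts to cost samples when $\eta$ exceeds the order $(\varepsilon^{K-2}\log n)^{1/K}$. Table 1 compares the two extremes.

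**Table 1.** Exponent of $1/\varepsilon$ in $m^*$ as $\varepsilon\to0$, for fixed large $n$.

| $K$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| $\eta=0$ | 1 | 1 | 4/3 | 3/2 | 8/5 | 9/5 |
| fixed $\eta>0$ | 1 | 1 | 3/2 | 2 | 5/2 | 5 |

## Inference algorithms

### Inference from matched pairs

The first algorithm (denoted by MATCH) compares samples that nearly agree on the inputs found so far. This removes most of the variation caused by strong inputs and exposes the weak ones.

Put $d=K-1$ and $\mu=m/2$. Draw a Poisson number $m'$ with mean $\mu$ and keep the first $m'$ samples, giving up if $m'>m$. Attach $d$ independent uniform auxiliary coordinates to each sample.

Let $r\ge\mu^{1/d}$ be an integer, and let $S$ be a set of at most $d$ variables. Divide each coordinate in $S$, and each of the first $d-|S|$ auxiliary coordinates, into $r$ equal intervals. This defines $r^d$ *bins*. If a bin contains exactly two samples, they form an *$S$-pair*. When $p=1$, the expected number of $S$-pairs is
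$$\nu=\tfrac12r^de^{-\lambda}\lambda^2\ \ge\ \frac{\mu^2}{6r^d},\qquad\text{where }\lambda=\mu/r^d\le1. \tag{1}$$
For $j\notin S$, define
$$T_{ij}(S)=\sum_{S\text{-pairs }\{x,x'\}}(f_i(x)-f_i(x'))\,\mathrm{sign}(x_j-x'_j).$$
MATCH takes $r=\lceil\max(\mu^{1/d},\,48K\eta/\varepsilon)\rceil$ and runs as follows.

```
for i = 1 to n do
  S ← ∅;
  while |S| < K do
    choose j ∉ S maximizing |T_ij(S)|;
    if |T_ij(S)| < νε/2 then leave the while loop;
    if T_ij(S) > 0 then output v_j → v_i else output v_j ⊣ v_i;
    S ← S ∪ {j};
```

With bins formed by sorting, this takes $O(nm(n+\log m))$ arithmetic operations.

**THEOREM 2.** *Fix $K\ge3$ and $\alpha\ge1$, and let $n\ge K$ and $\eta\le1/(48K)$. From sign data for $m\ge CM$ samples, MATCH identifies the network of any $(K,\varepsilon)$-system with probability at least $1-n^{-\alpha}$.*

### Inference by elimination

The second algorithm (denoted by ELIM) extends QNET-2 to several inputs. Its refutation rule is the pairwise condition of Harrington *et al.* (2022), applied to signs. Only its analysis is ours.

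A *candidate* is a set $H$ of at most $K$ pairs $(j,s)$, with distinct indices $j$ and signs $s=\pm1$. It is *refuted* for $v_i$ if there are samples $x,x'$ with
$$f_i(x)=1,\qquad f_i(x')=0,\qquad sx_j\le sx'_j\ \text{ for all }(j,s)\in H.$$
The true candidate $H_i=\{(j,s_{ij}):j\in P_i\}$ is never refuted.

```
for i = 1 to n do
  U ← the set of candidates not refuted for v_i;
  if some H ∈ U is contained in every member of U then
    output H as the signed inputs of v_i
  else report failure;
```

**THEOREM 3.** *Fix $K\ge2$ and $\alpha\ge1$, and let $n\ge K$ and $\eta\le1/2$. From sign data for $m\ge C(L/\varepsilon+\sqrt{L/\varepsilon^K})$ samples, ELIM identifies the network of any $(K,\varepsilon)$-system with probability at least $1-n^{-\alpha}$.*

## Lower bounds

### Networks with a hidden weak input

Let $K\ge3$ and $d=K-1$. We construct a random sign rule $f$ for $v_n$, together with a density $p$. The inputs are $x_1,\dots,x_d$ and one hidden variable $x_J$, where $J$ is uniform on $\{d+1,\dots,n-1\}$. Put $\sigma=1$ if $x_J>1/2$, and $\sigma=-1$ otherwise. The parameters are an integer $r$, a number $0<\delta\le1/2$, and $\tau\in\{0,\delta/4\}$.

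Divide $[0,1]^d$ into cells of side $1/r$, indexed by $\{0,\dots,r-1\}^d$. Set $f=0$ on cells whose indices sum to less than $r-1$, and $f=1$ on cells whose indices sum to more than $r-1$. On all these cells, set $p=1$.

The remaining cells form the *layer*. Their number is
$$N=\binom{r+d-2}{d-1},\qquad \frac{r^{d-1}}{(d-1)!}\le N\le r^{d-1}.$$
Each layer cell independently receives one of the three equally likely types in Table 2. Here $u\in[0,1]^d$ is the rescaled position within the cell. Each slanted cell has its own independent pair $(\beta,\theta)$, uniform on $[0,1]\times[-1,3]$.

**Table 2.** The types of layer cell.

| Type | Sign rule | Density $p$ |
|---|---|---|
| on | $f=1$ | $1-\tau\sigma$ |
| off | $f=0$ | $1+\tau\sigma$ |
| slanted | $f=1$ if and only if $u_1+\beta u_2+\delta\sigma>\theta$ | $1$ |

The function $f$ is nondecreasing, because it is so within each cell and any upward move to another cell increases the index sum. The function $p$ averages to 1 over $x_J$, so it is a $\tau$-uniform density.

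The hidden input acts only in slanted cells. When $\tau=\delta/4$, the bias in the other two types exactly cancels its effect on a single sample. Information about $J$ then comes only from cells that receive at least two samples.

### Bounds for arbitrary algorithms and for elimination

**THEOREM 4.** *Fix $K\ge3$. Let $n$ be sufficiently large and $\varepsilon$ sufficiently small, depending only on $K$, and let $0\le\eta\le1/2$. If $m\le cM$, then every algorithm using complete data, randomized or not, identifies the network with probability less than $1/2$ for some $(K,\varepsilon)$-system and some $\eta$-uniform density. The functions $F_i$ can be taken smooth, bounded and nondecreasing. For $K\le2$, the same holds with $M_1$ in place of $M$.*

The theorem also shows that ELIM gains only a constant factor from exact uniformity.

**COROLLARY 1.** *Fix $K\ge3$, and let $n$ and $\varepsilon$ be as in Theorem 4. Even for $\eta=0$, the number of samples that ELIM needs to succeed with probability $2/3$ on all $(K,\varepsilon)$-systems is $\Theta(L/\varepsilon+\sqrt{L/\varepsilon^K})$.*

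## Discussion

For monotone kinetics, nearly uniform initial values are as good as uniform ones when the indegree is at most two. From indegree three onward, they can be worse by a power of $1/\varepsilon$. The following restrictions should be kept in mind.

1. The bounds are worst-case. In our hard systems the regulators are constant in time, which is why longer observation does not help. Other systems may reveal much more along one trajectory. For sign data, the equations of the regulators play no role.
2. The hard density is matched to the sign rule and varies on a scale of order $\varepsilon/\eta$. We make no claim of hardness beyond $M_1+M_2$ for slowly varying densities or independent coordinates.
3. Signs are assumed to be exact, and the dependence of the constants on $K$ has not been optimized.

There are two ways to avoid the higher powers of $1/\varepsilon$.

One is to know the form of the kinetics. For linear equations and S-systems of indegree at most $K$, the sign rules are sparse halfspaces in suitable coordinates. A rule that omits or reverses a true edge errs on a set of volume at least $\varepsilon/2$. The standard bound for consistent hypotheses (Blumer *et al.*, 1989) therefore shows that the sparsest consistent halfspace has the right edges after $O(\varepsilon^{-1}\log(n/\varepsilon))$ samples.

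The other is to design experiments in pairs. Draw $x$ uniformly, and form $x'$ by redrawing each coordinate with probability $1/2$. Suppose that a candidate $H$ misses $(j,s_{ij})\in H_i$. With probability at least $4^{-K}$, $j$ is the only coordinate of $H$ or $H_i$ that is redrawn. Hence the pair refutes $H$ with probability at least $4^{-K}\varepsilon/2$, and $O(\varepsilon^{-1}\log n)$ pairs suffice for ELIM.

We have not determined the optimal number of samples when the signs are also noisy.

## Appendix

### Expected values of sums over pairs

In proving Theorems 2 and 3 we may suppose that all $m'$ samples are available. Indeed, $\mathrm{Prob}(m'>m)\le e^{-m/6}\le n^{-\alpha}/2$ for large $C$. The samples then form a Poisson process, so different bins have independent contents.

A *reference pair* consists of two independent uniform points in a uniformly chosen bin. We write $E_0$ for expectation over it.

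**LEMMA 1.** *For every nonnegative symmetric function $g$,*
$$e^{-\eta}(1-\eta)^2\,\nu E_0g\ \le\ E\sum_{S\text{-pairs}}g(x,x')\ \le\ e^{\eta}(1+\eta)^2\,\nu E_0g .$$

*Proof.* The number of samples in a bin $B$ is Poisson with mean $\Lambda=\mu\int_Bp$, and $|\Lambda-\lambda|\le\eta$. The bin contributes
$$\tfrac12e^{-\Lambda}\mu^2\iint_{B\times B}g(x,x')p(x)p(x')\,dx\,dx' .$$
For $p=1$ these contributions sum to $\nu E_0g$. Bounding $e^{-\Lambda}$ and $p$ gives the claim. ∎

### Proof of Theorem 2

Fix $i$ and omit it from the notation. Fix $S\subseteq P$ with $|S|\le d$, and fix $j\notin S$. Let $W$ be the largest influence in $P\setminus S$, or $W=\varepsilon$ if $S=P$. Let $g$ be the summand in $T_j(S)$.

First we compute the reference mean. Suppose that $j$ is an activator. With the other coordinates fixed, $f$ changes from 0 to 1 at a threshold $x_j=t\in[0,1]$. Averaging over the other coordinates,
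$$w_j=2E[t(1-t)]. \tag{2}$$
In a reference pair, $x$ is uniform, and $x'_j$ is uniform and independent of $x$. Since $\int_t^1(2z-1)\,dz=t(1-t)$, we get
$$E_0g=2E[f(x)(2x_j-1)]=s_jw_j .$$
The same identity holds for inhibitors by reflection, and for non-inputs with value zero.

Next we bound $E_0|g|$. Change $x$ into $x'$ one coordinate at a time. Each intermediate point is uniform. A coordinate $k\notin S$ changes $f$ with probability $w_k$. A coordinate in $S$ can change $f$ only if its interval contains the threshold, which contributes at most $1/r$. Hence
$$E_0|g|\le K(W+1/r).$$

Both factors in Lemma 1 lie within $4\eta$ of 1. Applying the lemma to the positive and negative parts of $g$, and using $\eta\le1/(48K)$ and $r\ge48K\eta/\varepsilon$, gives
$$|ET_j(S)-\nu s_jw_j|\le4\eta K\nu(W+1/r)\le\nu W/6 .$$
The statistic is a sum of independent terms in $[-1,1]$, with total variance at most $2K\nu(W+1/r)$. By Bernstein's inequality,
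$$|T_j(S)-\nu s_jw_j|\le\nu W/3 \tag{3}$$
fails with probability at most $2\exp(-c\nu\min(\varepsilon,\varepsilon^2r))$.

We now use (1). If $\mu^{1/d}\ge48K\eta/\varepsilon$, then $\nu\ge c\mu$, and so
$$\nu\min(\varepsilon,\varepsilon^2r)\ge c\min(\mu\varepsilon,\ \mu^{K/d}\varepsilon^2).$$
Otherwise $r=\Theta(\eta/\varepsilon)$ and $\varepsilon r\le2$, and so
$$\nu\min(\varepsilon,\varepsilon^2r)\ge c\mu^2\varepsilon^K/\eta^{K-2}.$$
In either case, $m\ge CM$ with $C$ large makes this exceed any required multiple of $L$. Thus (3) holds for all of the at most $2^Kn^2$ triples $(i,S,j)$, except with probability $n^{-\alpha}/2$.

Assume that it does. If $S\ne P$, the largest $|T_j(S)|$ is at least $2\nu W/3>\nu\varepsilon/2$. By (3), a variable attaining it is a true input, and its statistic has the correct sign. If $S=P$ and the loop has not ended, every $|T_j(S)|$ is at most $\nu\varepsilon/3$, so the loop stops. Induction on $|S|$ completes the proof. ∎

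### Proof of Theorem 3

ELIM succeeds if and only if, for each $i$, every candidate that does not contain $H_i$ is refuted. In particular, adding samples preserves success.

Fix $i$ and a candidate $H$ that misses $(j,s_{ij})\in H_i$. Reflect coordinates so that all true inputs are activators. For the analysis, form $S$-pairs with
$$S=P_i\setminus\{j\},\qquad r=\lceil\max(\mu^{1/d},\,4K/\varepsilon)\rceil .$$

The threshold $t$ in the variable $x_j$ is a nonincreasing function on $[0,1]^S$. For a grid cell of this cube, let $t_-$ and $t_+$ be its values at the top and bottom corners. The differences $t_+-t_-$ telescope along each diagonal chain of cells, with sum at most 1. There are at most $|S|r^{|S|-1}$ chains, so the mean of $t_+-t_-$ over cells is at most $K/r$. If $S$ is empty, the difference is zero.

Within a cell, $t_-(1-t_+)\ge t(1-t)-(t_+-t_-)$. By (2), the mean of $2t_-(1-t_+)$ is therefore at least $\varepsilon-2K/r\ge\varepsilon/2$.

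Consequently, with probability at least $\varepsilon/2$, a reference pair can be ordered so that $x_j>t_+$ and $x'_j<t_-$. Then $f_i(x)=1$ and $f_i(x')=0$. If $H$ involves $j$, it does so with sign $-1$, and the corresponding inequality in the refutation rule holds. The other inequalities hold independently, with probability $1/2$ each. So a reference pair refutes $H$ with probability at least $2^{-K-1}\varepsilon$.

By Lemma 1, independence of the bins and (1), $H$ survives with probability at most
$$\exp(-c\nu\varepsilon)\le\exp\big(-c'\min(\mu\varepsilon,\ \mu^2\varepsilon^K)\big).$$
A union bound over at most $n(2n+1)^K$ choices of $(i,H)$ completes the proof. ∎

### Information in a slanted cell

We write $I$ for mutual information and $D$ for Kullback–Leibler divergence.

**LEMMA 2.** *Let $0<\delta\le1/2$. Independently, let $(u_{a1},u_{a2})$ be uniform on $[0,1]^2$ and $\sigma_a$ uniform on $\{-1,1\}$ for $a=1,\dots,k$, and let $(\beta,\theta)$ be uniform on $[0,1]\times[-1,3]$. Let $y_a$ be the indicator of $u_{a1}+\beta u_{a2}+\delta\sigma_a>\theta$. Then the vectors $\sigma,y,u$ satisfy*
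$$I(\sigma;y\mid u)\le36k^3\delta^2 .$$

*Proof.* Let $\sigma_{-a}$ denote all signs except $\sigma_a$. The chain rule and independence of the signs give
$$I(\sigma;y\mid u)\le\sum_aI(\sigma_a;y\mid u,\sigma_{-a}). \tag{4}$$

Fix $a$, $u$ and $\sigma_{-a}$. Over $\beta\in[0,1]$, consider the lines
$$\ell_b(\beta)=u_{b1}+\beta u_{b2}+\delta\sigma_b\quad(b\ne a),\qquad \ell_a(\beta)=u_{a1}+\beta u_{a2}+z\quad(|z|\le\delta).$$
Their values lie in $[-1/2,5/2]$. Add the boundary lines $\ell_0=-1$ and $\ell_{k+1}=3$, with labels $y_0=0$ and $y_{k+1}=1$. The region of points $(\beta,\theta)$ producing the labels $y$ has height
$$G_y(\beta)=\Big(\min_{b:y_b=1}\ell_b(\beta)-\max_{b:y_b=0}\ell_b(\beta)\Big)_+$$
and area $A_y(z)=\int_0^1G_y(\beta)\,d\beta$. The area is Lipschitz in $z$. Given $\sigma_a=\pm1$, the labels have distribution $q^\pm_y=A_y(\pm\delta)/4$.

The information between $\sigma_a$ and $y$ is the average divergence of $q^+$ and $q^-$ from their mean. Bounding each divergence by the $\chi^2$ divergence, we find that it is at most
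$$\sum_y\frac{(q_y^+-q_y^-)^2}{2(q_y^++q_y^-)}\ \le\ \sum_y\Big(\sqrt{q_y^+}-\sqrt{q_y^-}\Big)^2\ \le\ \frac\delta8\int_{-\delta}^{\delta}\sum_y\frac{A_y'(z)^2}{A_y(z)}\,dz, \tag{5}$$
with $0/0=0$. For the last step, apply the Cauchy–Schwarz inequality to the derivative of $\sqrt{A_y+\xi}$ and let $\xi\downarrow0$.

It remains to bound the integrand. Exclude the finitely many $z$ for which $\ell_a$ coincides with another line. Let $B_y$ be the set of $\beta$ at which $\ell_a$ meets no other line and $\partial G_y/\partial z\ne0$. Let $e_y$ be its length, so that $|A'_y|\le e_y$.

For $\beta\in B_y$, the line $\ell_a$ bounds the region. Hence $G_y(\beta)=|\ell_a(\beta)-\ell_b(\beta)|>0$ for some $b\ne a$, and the labels other than $y_a$ record which lines lie above $\ell_a$ at $\beta$. The other lines cut $\ell_a$ into at most $k$ pieces, so $e_y>0$ for at most $2k$ vectors $y$.

Fix such a $y$ and put $h=\max G_y$. Since $G_y$ is concave on the interval where it is positive,
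$$A_y\ge e_yh/2. \tag{6}$$
Let $\Delta_b$ be the sum of the absolute values of the intercept and slope of $\ell_a-\ell_b$. The set where $|\ell_a-\ell_b|\le h$ has length at most $6h/\Delta_b$. This is immediate if the slope has absolute value at least $\Delta_b/3$. Otherwise $|\ell_a-\ell_b|>\Delta_b/3$ throughout $[0,1]$, so either the set is empty or the bound exceeds 1. These sets cover $B_y$, and thus $e_y\le6h\sum_{b\ne a}1/\Delta_b$. Together with (6), this gives
$$\sum_y\frac{A_y'^2}{A_y}\le24k\sum_{b\ne a}\frac1{\Delta_b}. \tag{7}$$

Now average over $u$, with $z$ fixed. For the two boundary lines, $1/\Delta_b\le2$. For the others, $\mathrm{Prob}(\Delta_b\le s)\le2s^2$, so
$$E[1/\Delta_b]\le1+\int_1^\infty2v^{-2}\,dv=3 .$$
The mean of (7) is therefore at most $72k(k+1)\le144k^2$. By (5), each term of (4) is at most $36k^2\delta^2$. ∎

### Proof of Theorem 4

It suffices to prove the bound for whichever of $M_1,M_2,M_3$ is largest.

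**The term $M_1$.** This argument works for every $K\ge1$, with $p=1$. Let $n'=\lfloor n/2\rfloor$. Let $\phi$ be smooth, bounded, nondecreasing, and zero exactly on $(-\infty,1-\varepsilon]$. For $i\le n'$, put $F_{n'+i}=b_i\phi(X_i)$, where the $b_i$ are independent fair bits. Set all other right-hand sides to zero. Every edge has influence $2\varepsilon(1-\varepsilon)\ge\varepsilon$.

If $x_i\le1-\varepsilon$ in every sample, the data do not depend on $b_i$. These events are independent over $i$. For $m\le L/(4\varepsilon)$, each has probability $q=(1-\varepsilon)^m\ge n^{-1/2}$. The average success probability is thus at most $(1-q/2)^{n'}$, which is below $1/2$ for large $n$.

For the other terms we use the construction of Table 2, with
$$\delta=\kappa\varepsilon r,\qquad\kappa=48(d-1)!\,.$$
At the end we shall choose $r$ and $\tau$ so that
$$r\ge r_0,\qquad\delta\le1/2,\qquad\tau\le\eta,\qquad\lambda:=m/r^d\le1, \tag{8}$$
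where $r_0\ge8d$ is a large constant depending on $K$.

**Influences.** We have $f=0$ when $x_1+\dots+x_d<3/4$, and $f=1$ when this sum exceeds $9/8$. If $d-1$ of these variables have sum in $[1/4,1/2]$, the threshold for the remaining one lies in $[1/4,7/8]$. By (2), each of $x_1,\dots,x_d$ has influence bounded below by a constant, and hence by $2\varepsilon$.

The influence of $x_J$ is $r^{-d}\sum V$, summed over the layer. Here $V$ is half the volume of $\{u:|u_1+\beta u_2-\theta|<\delta\}$ in a slanted cell, and zero in other cells. These variables are independent, lie in $[0,\delta]$, and have mean $\delta/12$. By Chebyshev's inequality, their sum is at least $N\delta/24$ except with probability $48/N\le1/16$. In that event the influence of $x_J$ is at least $\delta/(24(d-1)!\,r)=2\varepsilon$.

**Differential equations.** Extend $2f-1$ to $\mathbb R^n$ by clipping each coordinate to $[0,1]$. Obtain $F_n$ by convolving it, in its $K$ variables, with a smooth probability kernel of small support. Set $F_i=0$ for $i<n$.

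The function $F_n$ is smooth, bounded and nondecreasing. Within the cube, it differs from $2f-1$ only near a collection of hyperplanes whose number is bounded in terms of $r$ and $K$. Choose the kernel so that this exceptional set has volume at most $\min(\varepsilon/2,1/(32m))$. Influences then change by at most $\varepsilon$. We therefore obtain a $(K,\varepsilon)$-system with probability at least $15/16$.

With probability at least $15/16$, no sample lies in the exceptional set. The solution from each sample $x$ then has $X_n(t)=x_n+(2f(x)-1)t$, with all other coordinates constant. So the complete data can be generated from
$$Z=\big(x^{(a)},f(x^{(a)})\big)_{a\le m}.$$

Suppose that an algorithm succeeds with probability at least $1/2$ on all the $(K,\varepsilon)$-systems just constructed, with their densities. Then we can recover $J$ from $Z$ with probability at least $15/32-1/16>1/3$. Fano's inequality (Cover and Thomas, 2006) bounds this probability by
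$$\frac{I(J;Z)+\log2}{\log(n-K)}.$$
For large $n$, it thus suffices to prove $I(J;Z)\le L/4$.

**Information.** Call $(x_1,\dots,x_d)$ the *position* of a sample and $y=f(x)$ its *label*. The positions are independent and uniform, and they are independent of the random choices in the construction.

Let $R_j$ be the law of $Z$ given $J=j$. The joint law of the positions and labels does not depend on $j$. Let $Q$ give them this law, and make all other coordinates uniform and independent of them and of each other. Then $I(J;Z)$ is at most the average of $D(R_j\|Q)$ over $j$.

The laws $R_j$ and $Q$ differ only through the signs $\sigma$ of the samples. Given the positions, the labels and signs in different cells are independent under both laws. Cells outside the layer contribute no divergence. Hence
$$I(J;Z)\le N\,E[I_k],\qquad k\sim\mathrm{Binomial}(m,r^{-d}).$$
Here $I_k$ refers to a layer cell holding $k$ samples. It is the divergence of the law of their signs and labels from the product of uniform signs with the law of their labels, conditioned on the positions and then averaged over them.

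Divergence is jointly convex, so we may bound $I_k$ by averaging over the three types. An on or off cell contributes at most $k\tau^2$. A slanted cell contributes the quantity in Lemma 2. Therefore
$$I_k\le\tfrac23k\tau^2+12k^3\delta^2\le13k^3\delta^2 .$$

For a single sample in a layer cell, $\sigma$ is a fair sign given $u$, and
$$\mathrm{Prob}(y=1,\sigma\mid u)=\frac16\Big(1-\tau\sigma+\frac{1+u_1+u_2/2+\delta\sigma}{4}\Big).$$
When $\tau=\delta/4$, this does not depend on $\sigma$. In that case $I_1=0$.

The factorial moments of $k$ give $E[k^3-k]\le3\lambda^2+\lambda^3$. Since $\lambda\le1$, it follows that $E[k^3]\le5\lambda$ and $E[k^3\mathbf 1_{k\ge2}]\le\frac43E[k^3-k]\le6\lambda^2$. Using $N\le r^{d-1}$, we conclude that
$$I(J;Z)\le65\kappa^2\varepsilon^2rm\qquad\text{if }\tau=0, \tag{9}$$
$$I(J;Z)\le78\kappa^2\varepsilon^2r^{1-d}m^2\qquad\text{if }\tau=\delta/4. \tag{10}$$

**Choice of parameters.** Put $\rho=(L/\varepsilon^2)^{1/K}$, which is large when $\varepsilon$ is small. Then
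$$M_1=\varepsilon\rho^K,\qquad M_2=\rho^d,\qquad M_3^2=\rho^K(\eta/\varepsilon)^{d-1}.$$

Suppose first that $M_2$ is largest and $m\le cM_2$. From $M_2\ge M_1$ we get $\varepsilon\rho\le1$. Take $r=\lfloor\rho/(2\kappa)\rfloor$ and $\tau=0$. For small $c$, conditions (8) hold, and (9) gives $I(J;Z)=O(c\varepsilon^2\rho^K)=O(cL)$.

Suppose next that $M_3$ is largest and $m\le cM_3$. From $M_3\ge M_2$ and $d\ge2$ we get $\eta/\varepsilon\ge\rho$, and hence $M_3\le(\eta/\varepsilon)^d$. Take $r=\lfloor\eta/(\kappa\varepsilon)\rfloor$ and $\tau=\delta/4$. Then $\delta\le\eta$, and (8) holds for small $c$. Now (10) gives $I(J;Z)=O(c^2\varepsilon^2\rho^K)=O(c^2L)$.

In both cases a sufficiently small $c$ gives $I(J;Z)\le L/4$. ∎

### Proof of Theorem 1

Theorem 4 gives the lower bounds. For $K\le2$, the upper bound is Theorem 3 with $K=2$. For $K\ge3$, use Theorem 2 if $\eta\le1/(48K)$. Otherwise $M_3=\Theta(\sqrt{L/\varepsilon^K})$, and Theorem 3 gives the required bound. ∎

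### Proof of Corollary 1

The upper bound is Theorem 3. Conversely, suppose that ELIM succeeds with probability $2/3$ from $m$ uniform samples on every $(K,\varepsilon)$-system.

Every $1/2$-uniform density is an equal mixture of the uniform density and another density. By Chebyshev's inequality, $10m$ samples include at least $m$ from the uniform component with probability at least $5/6$. Additional samples preserve the success of ELIM, so it succeeds from these $10m$ samples with probability at least $5/9$. Theorem 4 with $\eta=1/2$ now gives the lower bound. ∎
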